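\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\begin{frontmatter}

\title{The long-horizon efficient frontier under value-at-risk constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor receives a Brownian cash flow that cannot be fully hedged, trades a stock with constant coefficients, and must respect a constant value-at-risk (VaR) limit at all times. Assuming that the limit confines the position to a bounded interval with nonempty interior, we determine the whole mean-variance efficient frontier at horizon $T$, up to a uniform additive error $O(T^{-1/2})$. The Markowitz parabola is replaced by the mean-variance curve of a capped normal variable, plus a term containing one further constant, which we bound explicitly. The expected gain of the minimum-variance strategy grows at an explicit rate, which is higher than without the limit and does not depend on the confidence level. We also find the long-horizon limit of the optimal feedback, in closed form up to a shift, and the asymptotic law of terminal wealth. For growth rates inside the efficient range, the constraint turns the cubic shortfall tail of this law into an exponential tail with an explicit rate.
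\end{abstract}

\end{frontmatter}

\section{Introduction}

The efficient frontier of \citet{Markowitz} tells an investor how much variance each level of expected wealth costs. In continuous time it is usually computed by stochastic linear-quadratic (LQ) control, following \citet{ZhouLi}. The value function is quadratic, the optimal feedback is affine, and the frontier is a parabola. The method survives cone constraints when the wealth equation is homogeneous \citep{LiZhouLim,HuZhou}.

The resulting strategies raise their stakes after losses, which makes it natural to combine them with a risk limit. \citet{BasakShapiro} showed that a value-at-risk (VaR) constraint imposed at a single date can aggravate large losses. \citet{Yiu} and \citet{Cuoco} instead recompute VaR at every instant from the current position. Constraints of this kind have been studied for growth maximization by \citet{PirvuZitkovic} and for S-shaped utilities by \citet{ArmstrongBrigoTse}.

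\citet{YeLi} imposed such a constraint on a mean-variance investor who also receives an unhedgeable cash flow. Their motivation was to keep the tradeoff between risk and return explicit while curbing shortfall risk. They proposed the unconstrained feedback, truncated at the position limits. However, their value function comes from solving the Hamilton-Jacobi-Bellman (HJB) equation separately in each region, without matching at the interfaces, and they compute neither the frontier nor the shortfall risk.

The difficulty is that bounds on the position destroy the quadratic structure. \citet{LabbeHeunis} obtain existence and duality relations under general convex constraints. The closest work is that of \citet{MiaoBai} on LQ control with an interval constraint and a single Brownian motion. They prove that the optimal feedback is monotone with two threshold curves, and they show numerically that truncation need not be optimal. Their model has no unhedgeable noise. We know of no formula for the frontier under a VaR constraint in this setting.

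This paper gives one for long horizons. We keep the model of \citet{YeLi}, with constant coefficients and zero interest, and we assume that the permitted positions form a bounded interval with nonempty interior. Let $m_1$ and $s_1$ be the drift and volatility of wealth at the largest permitted position, and let $Z$ be standard normal. Uniformly along the efficient frontier,
\begin{align*}
EX_T-X_0&=m_1T-s_1\sqrt T\,E(Z-k)^+,\\
\Var X_T&=s_1^2T\,\Var(Z\wedge k)+\Sigma\,P(Z>k)+O(T^{-1/2}),
\end{align*}
where $k$ parametrizes the frontier and $\Sigma$ is a positive constant. The frontier starts at the expected gain $gT+\text{const}+o(1)$, with
\[
g=A+\frac{\theta^2b^2}{A+\overline{VaR}/\tau}.
\]
Here $\theta$ is the Sharpe ratio, $A$ and $b$ are the drift and volatility of the hedged cash flow, $\overline{VaR}$ is the limit and $\tau$ is the VaR horizon. Without the limit the rate is $A$. The confidence level changes both position limits, yet it cancels from $g$. We also find the limiting feedback, which is not a truncated affine function, and the exact exponential rates of the tails of the limiting law of terminal wealth. The constant $\Sigma$ and the constant shift above are not obtained in closed form.

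The proofs rest on the convergence of the marginal value to a travelling wave. Travelling wave solutions of constrained portfolio equations were constructed by \citet{IshimuraSevcovic}. From the theory of Fisher-KPP fronts we borrow the idea of matching a wave to solutions of the heat equation on a half-line \citep{HNRR,NRR}. Our wave changes sign and has two such tails. They decay at the same rate in time, and the logarithmic delay of \citet{Bramson} does not appear.

Section 2 sets up the model and Section 3 states the problem. Section 4 recalls the unconstrained solution. Section 5 determines the optimal strategy under the constraint, and Section 6 derives the frontier and the law of terminal wealth. Section 7 evaluates the constants in an example.

\section{The Model}

\subsection{Wealth with a stochastic cash flow}

Let $W$ and $B$ be independent Brownian motions on a filtered probability space with the usual conditions. As in \citet{Browne} and \citet{YeLi}, the stock has return $\mu\,dt+\sigma\,dW_t$, where $\mu,\sigma>0$. The cash flow has drift $\alpha$, volatility $\beta>0$ and correlation $\rho\in(-1,1)$ with the stock. Put
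\[
\theta=\mu/\sigma,\qquad A=\alpha-\rho\beta\theta,\qquad b=\beta\sqrt{1-\rho^2}>0 .
\]
We describe an amount $f$ held in the stock by the net exposure $u=\sigma f+\rho\beta$. Wealth then satisfies
\begin{equation}\label{wealth}
dX_t=m(u_t)\,dt+u_t\,dW_t+b\,dB_t,\qquad m(u)=A+\theta u .
\end{equation}
Its volatility is $s(u)=\sqrt{u^2+b^2}$, and we write $a(u)=s(u)^2/2$.

\subsection{Value-at-risk}

Let $\Phi$ be the distribution function of $Z$, and let $\bar\Phi=1-\Phi$.

\begin{definition}[Value-at-risk]
Fix $p\in(0,1/2)$ and $\tau>0$. The VaR at time $t$ is the negative part of the conditional $p$-quantile of the gain that would result from holding the exposure $u_t$ throughout $(t,t+\tau]$.
\end{definition}

This gain is normal with mean $m(u_t)\tau$ and variance $s(u_t)^2\tau$. Hence
\[
VaR_t=\tau\big(Ns(u_t)-m(u_t)\big)^+,\qquad N=\Phi^{-1}(1-p)/\sqrt\tau .
\]

\section{Statement of the Problem}

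Fix $\overline{VaR}>0$. A progressively measurable strategy $u$ is \emph{admissible} if $VaR_t\le\overline{VaR}$ for all $t$. With $K=A+\overline{VaR}/\tau$, this reads $Ns(u_t)\le K+\theta u_t$. Throughout we assume
\begin{equation}\label{H}
N>\theta,\qquad K>b\sqrt{N^2-\theta^2}.\tag{H}
\end{equation}
This is Case 3 of \citet{YeLi}, without the boundary case in which only one position is allowed. For daily VaR at 99\%, the first inequality says that the annual Sharpe ratio is below about $37$. We do not treat $N\le\theta$.

\begin{proposition}[The constraint and its constants]\label{constants}
Assume \eqref{H} and let $R=\sqrt{K^2-(N^2-\theta^2)b^2}$. The constraint is $u_t\in[u_2,u_1]$, where, with $s_i=s(u_i)$,
\[
u_{1,2}=\frac{K\theta\pm NR}{N^2-\theta^2},\qquad s_{1,2}=\frac{KN\pm\theta R}{N^2-\theta^2}.
\]
With $m_i=m(u_i)$, the unique solution $(g,\omega)$ of
\begin{equation}\label{balance}
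\frac{m_1-g}{s_1}=\frac{g-m_2}{s_2}=\omega
\end{equation}
is $g=A+\theta^2b^2/K$ and $\omega=\theta R/K\in(0,\theta)$.
\end{proposition}

\begin{proof}
The numbers $u_i$ are the roots of $N^2(u^2+b^2)=(K+\theta u)^2$, and $(K+\theta u_i)/N$ equals the stated positive value of $s_i$. So they are the zeros of the strictly convex function $Ns(u)-K-\theta u$. Equation \eqref{balance} gives $\omega=\theta(u_1-u_2)/(s_1+s_2)=\theta R/K$, and then
\[
g-A=\theta u_1-\omega s_1=\frac{\theta^2(K^2-R^2)}{K(N^2-\theta^2)}=\frac{\theta^2b^2}{K}.\qedhere
\]
\end{proof}

Equation \eqref{balance} describes a benchmark growing at rate $g$. An investor below it who holds $u_1$, and an investor above it who holds $u_2$, approach it with the same ratio of drift to volatility.

Our object is
\[
\cV_T(z)=\inf\{\Var X_T:\ u\text{ admissible},\ EX_T-X_0=z\},\qquad z\in[m_2T,m_1T].
\]
A strategy is \emph{efficient} if no admissible strategy improves its mean or its variance without worsening the other. Given a target $d$, put $Y_t=X_t-d$ and consider
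\begin{equation}\label{aux}
v(t,y)=\inf_{u\text{ admissible}}\tfrac12E\big[Y_t^2\,\big|\,Y_0=y\big].
\end{equation}
Thus the first argument of $v$ is the remaining time. The criterion $E[X_T-\gamma X_T^2]$ of \citet{YeLi} corresponds to $d=1/(2\gamma)$. A strategy with expected gain $z$ satisfies, for every $y$,
\begin{equation}\label{lagrange}
\Var X_T=E(y+X_T-X_0)^2-(y+z)^2 .
\end{equation}
Hence a minimizer in \eqref{aux} has the least variance among strategies with the same mean.

\section{Efficient Frontier without VaR Constraints}

For comparison we record what the standard LQ argument gives.

\begin{proposition}[The frontier without VaR constraints]\label{free}
Among all strategies with $E\int_0^Tu_t^2dt<\infty$, the least variance at expected gain $z$ is
\[
\frac{(z-AT)^2}{e^{\theta^2T}-1}+\frac{b^2}{\theta^2}\big(1-e^{-\theta^2T}\big).
\]
If $z=cT$ with $c$ fixed, the optimal $X_T-EX_T$ converges in law, as $T\to\infty$, to the distribution with density proportional to $(b^2+\theta^2y^2)^{-2}$.
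\end{proposition}

\begin{proof}
Put $\zeta_t=Y_t+A(T-t)$. The drift of $e^{-\theta^2(T-t)}\zeta_t^2$ is $e^{-\theta^2(T-t)}[(u_t+\theta\zeta_t)^2+b^2]$, so $u=-\theta\zeta$ minimizes $EY_T^2$. Then $E\zeta_T=e^{-\theta^2T}\zeta_0$ and $z-AT=(e^{-\theta^2T}-1)\zeta_0$, and the formula follows from \eqref{lagrange}.

The diffusion $d\zeta=-\theta^2\zeta\,dt-\theta\zeta\,dW+b\,dB$ is ergodic with the stated invariant density. Its solutions from $\zeta_0=O(T)$ and from $0$ differ at time $T$ by $|\zeta_0|e^{-\theta^2T}\to0$ in $L^1$.
\end{proof}

In the limit, therefore, a shortfall larger than $y$ has probability of order $y^{-3}$.

\section{Optimal Strategy under VaR Constraints}

\subsection{Finite horizons}

The HJB equation of \eqref{aux} is
\begin{equation}\label{HJB}
v_t=H(v_y,v_{yy}):=\min_{u\in[u_2,u_1]}\{m(u)v_y+a(u)v_{yy}\},\qquad v(0,y)=y^2/2 .
\end{equation}
When $v_{yy}>0$, the minimizer is $\hat u(v_y/v_{yy})$, where
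\[
\hat u(\eta)=\max\{u_2,\min\{u_1,-\theta\eta\}\}.
\]
We abbreviate $a[\eta]=a(\hat u(\eta))$ and $m[\eta]=m(\hat u(\eta))$. Both are bounded and Lipschitz, and $a[\eta]\ge b^2/2$.

\begin{theorem}[The optimal strategy at a finite horizon]\label{finite}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] The functions $v$ and $w=v_y$ are continuous for $t\ge0$ and of class $C^{1,2}$ for $t>0$, and
\begin{equation}\label{bounds}
e^{-\theta^2t}\le w_y\le1,\qquad y+m_2t\le w\le y+m_1t .
\end{equation}
With $\eta=w/w_y$,
\begin{equation}\label{weq}
v_t=a[\eta]v_{yy}+m[\eta]v_y,\qquad w_t=a[\eta]w_{yy}+m[\eta]w_y .
\end{equation}
\item[(ii)] The unique optimal strategy for $v(T,y)$ is $u_t=\hat u(\eta(T-t,Y_t))$. Under it, $EY_T=w(T,y)$.
\item[(iii)] The function $\log|w(t,\cdot)|$ is concave on each side of the unique zero $\xi(t)$ of $w(t,\cdot)$. Hence $\eta(t,\cdot)$ is nondecreasing, and the optimal position is a nonincreasing function of wealth.
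\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on $w_y$ follow as in \citet[Proposition 2.3]{MiaoBai}. The function $v-y^2/2$ is an infimum of affine functions of $y$, so it is concave. If $D$ is the difference of the states under two controls $u,u'$, then $e^{\theta^2t}D_t^2$ has drift $e^{\theta^2t}(u_t-u_t'+\theta D_t)^2$. So $e^{\theta^2t}ED_t^2$ is nondecreasing. Averaging the two controls and using the parallelogram identity shows that $v-e^{-\theta^2t}y^2/2$ is convex. The same identity shows that two optimal controls from the same initial point have $D_T=0$. Then $D\equiv0$ and the controls agree.

The value function is a continuous viscosity solution of \eqref{HJB} \citep{FlemingSoner}. Continuous viscosity solutions of a uniformly parabolic Bellman equation, with bounded coefficients that depend only on the control, have locally H\"older continuous derivatives $v_t,v_y,v_{yy}$ \citep{Krylov,Wang}. Where its second argument is positive, $H$ has the locally Lipschitz partial derivatives $m[\eta]$ and $a[\eta]$. The difference quotients of $v$ in $y$ therefore solve linear equations whose coefficients are locally H\"older continuous, uniformly in the step. The interior Schauder estimates give $w\in C^{1,2}$ and \eqref{weq}. By convexity, $w(t,y)\to y$ locally uniformly as $t\to0$.

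The feedback in (ii) is bounded, and it is locally Lipschitz in $y$ before time $T$. It thus defines a unique strong solution $Y$. By \eqref{weq} and $0<w_y\le1$, both $v(T-t,Y_t)$ and $w(T-t,Y_t)$ are martingales. This proves (ii) and the bounds on $w$.

For (iii) we use a lap-number argument in the spirit of \citet{Matano}. Fix $t>0$, $q>1$ and $\delta\in\R$, and put $Q(r,y)=v(r,y+\delta)-qv(r,y)$ on $[0,t]\times\R$. Both terms solve the equation in \eqref{HJB}, because $H$ is positively homogeneous. So $Q_r=\bar aQ_{yy}+\bar mQ_y$ with $\bar a>0$. By the maximum principle, for any level $c$, every bounded component of $\{Q>c\}$ or $\{Q<c\}$ meets the line $r=0$.

Now $Q\to-\infty$ as $|y|\to\infty$, uniformly in $r$, and $Q(0,\cdot)$ is a concave parabola. It follows that $\{Q>c\}$ is connected, and that every component of $\{Q<c\}$ is unbounded. Suppose $y_1<y_2<y_3$ and $Q(t,y_2)<c<\min\{Q(t,y_1),Q(t,y_3)\}$. A path in $\{Q>c\}$ from $(t,y_1)$ to $(t,y_3)$ would separate $(t,y_2)$ from infinity in the strip, which is impossible. Thus $Q(t,\cdot)$ is quasi-concave. Its derivative $w(t,y+\delta)-qw(t,y)$ is therefore never negative at one point and positive at a later one.

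Since $q>1$ is arbitrary, the ratio $w(t,y+\delta)/w(t,y)>1$ is nonincreasing on $y>\xi(t)$ when $\delta>0$, and nondecreasing on $y<\xi(t)$ when $\delta<0$. Letting $\delta\to0$ shows that $w_y/w$ is nonincreasing on both half-lines. As $\eta$ has the sign of $y-\xi(t)$, it is nondecreasing on $\R$.
\end{proof}

\subsection{Long horizons}

Put
\[
\lambda=\omega^2/2,\qquad a_i=s_i^2/2,\qquad \kappa_1=-\omega/s_1<0,\qquad \kappa_2=\omega/s_2>0 .
\]
Then $m_i-g=-2a_i\kappa_i$ and $\lambda=a_i\kappa_i^2$. The function
\[
U(t,x)=e^{\lambda t}w(t,x-gt)
\]
satisfies $U(0,x)=x$ and $U_t=\cL U$, where
\[
\cL U=a[U/U_x]\,U_{xx}+\big(m[U/U_x]-g\big)U_x+\lambda U .
\]
The operator $\cL$ is defined wherever $U_x>0$, and it is positively homogeneous.

Call a number $\eta$ \emph{of type 1} if $-\theta\eta>u_1$, and \emph{of type 2} if $-\theta\eta<u_2$. Since $\omega<\theta$ and $s_i>|u_i|$, the number $1/\kappa_i$ is of type $i$. Wherever $U/U_x$ is of type $i$,
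\begin{equation}\label{heat}
\cL U=a_ie^{\kappa_ix}\big(e^{-\kappa_ix}U\big)_{xx}.
\end{equation}

\begin{lemma}[The limiting profile]\label{wave}
There is $\phi\in C^2(\R)$ with $\phi(0)=0$, $\phi'(0)=1$, $\phi'>0$ and $\cL\phi=0$. The ratio $\bar\eta=\phi/\phi'$ increases strictly from $1/\kappa_1$ to $1/\kappa_2$. Near $-\infty$ (for $i=1$) and near $+\infty$ (for $i=2$),
\[
\phi(x)=c_i(x-x_i)e^{\kappa_ix},\qquad c_i>0 .
\]
The function $\bar u=\hat u(\bar\eta)$ equals $u_1$ to the left of a bounded interval and $u_2$ to its right. Inside the interval,
\begin{equation}\label{profile}
\bar u'=-\frac{\theta b^2}{K^2}\cdot\frac{(K+\theta\bar u)^2-N^2\bar u^2}{\bar u^2+b^2}<0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $J(\eta)=a[\eta]+(m[\eta]-g)\eta+\lambda\eta^2$. If $\hat u(\eta)=u_i$, then $J(\eta)=a_i(1-\kappa_i\eta)^2$. If $u=-\theta\eta\in[u_2,u_1]$, Proposition \ref{constants} and the VaR constraint give
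\[
J(\eta)=\frac{b^2}{2K^2}\big[(K+\theta u)^2-N^2u^2\big]\ge\frac{N^2b^4}{2K^2}.
\]
So $J$ is positive on $(1/\kappa_1,1/\kappa_2)$ and vanishes at the ends. The solution of $\bar\eta'=J(\bar\eta)/a[\bar\eta]$, $\bar\eta(0)=0$, is therefore an increasing bijection of $\R$ onto this interval, and \eqref{profile} follows. Define
\[
\phi(x)=\bar\eta(x)\exp\int_0^x\frac{g-m[\bar\eta]-\lambda\bar\eta}{a[\bar\eta]} .
\]
Differentiation shows that $\phi'$ is the exponential factor, and then that $\cL\phi=0$. By \eqref{heat}, $e^{-\kappa_ix}\phi$ is affine near the corresponding end of $\R$. It is not constant because $\bar\eta\ne1/\kappa_i$, and its slope is positive because $\phi$ has the sign of $x$.
\end{proof}

Equation \eqref{profile} separates, and gives $x$ as a linear function of $\bar u$ plus two logarithms.

\begin{theorem}[The optimal strategy at long horizons]\label{long}
Assume \eqref{H}.
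\begin{enumerate}
\item[(i)] There are $L,C>0$ such that the following holds for all $t>0$. For $x\le-L$, $U<0$ and $U/U_x$ is of type 1. For $x\ge L$, $U>0$ and $U/U_x$ is of type 2. For $|x|\le L$, $|U|\le C(1+t)^{-3/2}$.
\item[(ii)] There are $c_*>0$ and $x_*\in\R$ such that $t^{3/2}U(t,x)\to c_*\phi(x-x_*)$ locally uniformly as $t\to\infty$. Moreover $\xi(t)+gt\to x_*$, and
\[
\sup_{y\in\R}\big|\hat u(\eta(t,y))-\bar u(y+gt-x_*)\big|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\widehat U=t^{3/2}U$.

\emph{Step 1: barriers.} Choose $L_0>0$ with $\bar\eta(-L_0)$ of type 1 and $\bar\eta(L_0)$ of type 2. Put $I_1=(-\infty,-L_0]$ and $I_2=[L_0,\infty)$. For $\delta>0$, let $\Psi$ solve
\begin{equation}\label{perturb}
\cL\Psi=-\delta,\qquad\Psi(0)=0,\quad\Psi'(0)=1
\end{equation}
on $[-L_0,L_0]$. This ordinary differential equation is locally Lipschitz where $\Psi'>0$. So on any compact interval its solution exists for small $\delta$, and tends to $\phi$ in $C^1$ as $\delta\to0$.

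Extend $\Psi$ to a $C^1$ function on $\R$ that equals $c_i'(x-x_i')e^{\kappa_ix}$ on $I_i$. Fix $\delta$ so small that $\Psi'>0$ on $[-L_0,L_0]$, $c_i'>0$, $x_i'\notin I_i$, and $\Psi/\Psi'$ is of type $i$ at the endpoint of $I_i$. On $I_i$ the ratio $\Psi/\Psi'=(\kappa_i+1/(x-x_i'))^{-1}$ is increasing, so it is of type $i$ throughout $I_i$. Define
\begin{gather*}
\Theta_i(t,x)=t^{-3/2}\exp\Big(-\frac{(x-x_i')^2}{4a_it}\Big),\\
\widetilde\Theta_i(t,x)=\frac\lambda4\int_0^\infty e^{-\lambda r/4}\,\Theta_i(t+r,x)\,dr .
\end{gather*}
Both functions are positive and decrease in $|x-x_i'|$. After multiplication by $x-x_i'$, both solve $\psi_t=a_i\psi_{xx}$. Restricting the integral to the unit interval that starts at $|x-x_i'|/\sqrt{a_i\lambda}$ gives
\begin{equation}\label{slow}
\widetilde\Theta_i(t,x)\ge c\,(1+|x|)^{-3/2}e^{-|\kappa_ix|/2},
\end{equation}
with $c>0$ locally uniform in $t$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $I_1$ and to $0$ on $I_2$, and set
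\[
S=\Psi\cdot\big(\chi\Theta_1+(1-\chi)\widetilde\Theta_2\big).
\]

We claim that, for $t$ at least some $t_0$, we have $S_t\ge\cL S$ wherever $S_x>0$. At $\pm L_0$ the second derivative is taken from either side. On $[-L_0,L_0]$ we have $t^{3/2}S\to\Psi$ in $C^2$ and $t^{3/2}S_t\to0$, so $t^{3/2}(S_t-\cL S)\to\delta$ uniformly. On $I_i$ the second factor of $S$ decreases in $|x|$. Where $S_x>0$, the ratio $S/S_x$ therefore has the same sign as $\Psi/\Psi'$ and at least the same modulus. It is thus of type $i$, and \eqref{heat} gives $S_t=\cL S$. This proves the claim.

As $x\to-\infty$, $S\to0$. As $x\to+\infty$, $S$ grows at least exponentially, by \eqref{slow}. Hence $S(t_0,x+h)>x$ for all $x$ if $h$ is large. For $\varepsilon>0$, the difference
\[
S(t_0+t,x+h+\varepsilon t)-U(t,x)
\]
is positive at $t=0$. By \eqref{bounds} it tends to $+\infty$ as $|x|\to\infty$, uniformly for bounded $t$. At a first zero of this difference we would have $S=U$, $S_x=U_x>0$ and $S_{xx}\ge U_{xx}$. The coefficients of $\cL$ would agree for the two functions, and so
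\[
S_t+\varepsilon S_x\le U_t=\cL U\le\cL S\le S_t ,
\]
which is impossible. Letting $\varepsilon\to0$ gives $U(t,x)\le S(t_0+t,x+h)$.

For the lower bound, construct $\Psi^-$ in the same way with $+\delta$ in \eqref{perturb}. Multiply it by the corresponding $\chi\widetilde\Theta_1+(1-\chi)\Theta_2$ and shift in the opposite direction. Together, the two bounds give $|U|\le C(1+t)^{-3/2}$ on each compact set of $x$, and
\begin{equation}\label{trap}
\Psi^-(x-h)\le\liminf_{t\to\infty}\widehat U(t,x)\le\limsup_{t\to\infty}\widehat U(t,x)\le\Psi(x+h).
\end{equation}

\emph{Step 2: proof of (i).} Fix $x'>h$, so that $\Psi^-(x'-h)>0$. By \eqref{trap} and the concavity of $\log U$, for $L>x'$,
\[
\limsup_{t\to\infty}\frac{U_x}{U}(t,L)\le\frac{\log\Psi(L+h)-\log\Psi^-(x'-h)}{L-x'} .
\]
The right side tends to $\kappa_2$ as $L\to\infty$, and $1/\kappa_2$ is of type 2. So for some $L$ and all large $t$, the ratio $U/U_x$ is positive and of type 2 at $L$. By Theorem \ref{finite}(iii) the same holds for $x\ge L$. For the remaining bounded range of $t$, \eqref{bounds} gives $\eta\ge w\ge y+m_2t$ when $y$ is large, so it suffices to enlarge $L$. The left side is treated in the same way.

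\emph{Step 3: the two amplitudes.} By (i) and \eqref{heat}, the function $\psi(t,n)=e^{-\kappa_2(L+n)}U(t,L+n)$ solves $\psi_t=a_2\psi_{nn}$ for $n>0$. It is bounded for bounded $t$, its initial value is positive and decays exponentially, and $0<\psi(t,0)\le C(1+t)^{-3/2}$. Therefore
\begin{align*}
\psi(t,n)={}&\int_0^\infty\frac{e^{-(n-n')^2/(4a_2t)}}{\sqrt{4\pi a_2t}}\Big(1-e^{-nn'/(a_2t)}\Big)\psi(0,n')\,dn'\\
&+\int_0^t\frac{n\,e^{-n^2/(4a_2(t-r))}}{\sqrt{4\pi a_2}\,(t-r)^{3/2}}\,\psi(r,0)\,dr .
\end{align*}
Multiply by $t^{3/2}$ and fix $n$. By dominated convergence, the first integral and the part $r\le t/2$ of the second together tend to $\Lambda_2n$, where
\[
\Lambda_2=\frac1{\sqrt{4\pi a_2}}\Big(\frac1{a_2}\int_0^\infty n'\psi(0,n')\,dn'+\int_0^\infty\psi(r,0)\,dr\Big)\in(0,\infty).
\]
The part $r>t/2$ is bounded independently of $n$, because its kernel has mass at most one. The same argument applies on $x\le-L$. We obtain $\Lambda_1,\Lambda_2>0$ and a constant $C$, independent of $x$, with
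\begin{equation}\label{amp}
\limsup_{t\to\infty}\big|e^{-\kappa_ix}\widehat U(t,x)-\Lambda_ix\big|\le C
\end{equation}
for $x\le-L$ if $i=1$, and for $x\ge L$ if $i=2$.

\emph{Step 4: proof of (ii).} Since $\kappa_1\ne\kappa_2$, the equations $c_*c_ie^{-\kappa_ix_*}=\Lambda_i$, $i=1,2$, determine $c_*>0$ and $x_*$. Fix $\varepsilon>0$. At the two ends of $\R$,
\[
c_*\phi(x-x_*+\varepsilon)=e^{\kappa_ix}\big(\Lambda_ie^{\kappa_i\varepsilon}x+O(1)\big),
\]
and $(e^{\kappa_i\varepsilon}-1)x\to+\infty$ at both ends. By \eqref{amp}, for every large $\ell$,
\[
\limsup_{t\to\infty}\widehat U(t,\pm\ell)<c_*\phi(\pm\ell-x_*+\varepsilon).
\]
Choose $h_0>\varepsilon-x_*$ with $\sup_t\widehat U(t,\ell)<c_*\phi(h_0-\ell)$. Let $\Psi_\delta$ solve \eqref{perturb} on a compact interval containing $0$ and $[-\ell+\varepsilon-x_*,\ell+h_0]$. For small $\delta$, the function $\Psi_\delta$ is increasing, and these strict inequalities hold with $\Psi_\delta$ in place of $\phi$.

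Take $t_1$ large. Let $h(t)$, $t\ge t_1$, decrease smoothly from $h_0$ to $\varepsilon-x_*$, with $|h'|\max\Psi_\delta'\le\delta/3$. Then $S^*=c_*\Psi_\delta(x+h(t))$ exceeds $\widehat U$ on the parabolic boundary of $[t_1,\infty)\times[-\ell,\ell]$. Inside this set,
\[
S^*_t-\cL S^*-\frac3{2t}S^*\ge\frac{c_*\delta}3,\qquad \widehat U_t-\cL\widehat U-\frac3{2t}\widehat U=0 .
\]
A first contact is impossible, as in Step 1, so $\widehat U<S^*$. Letting $t\to\infty$, then $\delta\to0$, then $\varepsilon\to0$, we get $\limsup_t\widehat U(t,x)\le c_*\phi(x-x_*)$. Reversing the signs of $\varepsilon$ and $\delta$, and sliding from the other side, gives the matching lower bound.

The functions $\widehat U(t,\cdot)$ are increasing, so the convergence is locally uniform, and their zeros $\xi(t)+gt$ tend to $x_*$. When concave functions converge to a differentiable limit, so do their derivatives. Applied to $\log|\widehat U|$, this gives $\eta(t,x-gt)\to\bar\eta(x-x_*)$ for $x\ne x_*$. By monotonicity this convergence is locally uniform on $\R$. Outside a compact set the two feedbacks coincide, by (i).
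\end{proof}

The right side of \eqref{profile} is not constant in $\bar u$. So at long horizons the optimal feedback is not the truncation of any affine function of wealth.

\section{Efficient Frontier under VaR Constraints}

We now prove the main result. Let $s_0$ be the minimum of $s(u)$ over $[u_2,u_1]$. Constants may depend on the model, but not on $T$ or on the point of the frontier.

\begin{theorem}[The efficient frontier under VaR constraints]\label{frontier}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] The expected gains of the efficient strategies fill an interval $[z_T,m_1T]$, and
\[
z_T=\Big(A+\frac{\theta^2b^2}{A+\overline{VaR}/\tau}\Big)T-x_*+o(1)\qquad(T\to\infty).
\]
\item[(ii)] There are constants $\Sigma$ and $C$ with the following property. For $T\ge1$ and $z\in[z_T,m_1T]$, define $k\in(-\infty,\infty]$ by $z=m_1T-s_1\sqrt T\,E(Z-k)^+$. Then
\[
\big|\cV_T(z)-s_1^2T\,\Var(Z\wedge k)-\Sigma\,\bar\Phi(k)\big|\le CT^{-1/2}.
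\]
\item[(iii)] The constant $\Sigma$ is the limit of the minimum variance $\cV_T(z_T)$, and
\[
\max\Big\{\frac{b^2}{\theta^2},\ \frac{2s_0^4}{(m_1-m_2)^2}\Big\}\le\Sigma\le\frac{s_1s_2}{2\omega^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: proof of (i).} The optimal strategy for $v(T,y)$ has expected gain $w(T,y)-y$. At $y=\xi(T)$ this gain is $z_T:=-\xi(T)$, and the variance is $2v(T,\xi(T))=2\min_yv(T,y)$. By \eqref{lagrange}, $\cV_T(z)\ge2v(T,-z)$, so $z_T$ is the only minimizer of $\cV_T$. The function $\cV_T$ is convex, because $X_T$ is affine in $u$. It therefore increases strictly on $[z_T,m_1T]$.

Jensen's inequality and the strategy $u\equiv u_1$ give
\[
w(T,y)^2\le2v(T,y)\le(y+m_1T)^2+s_1^2T .
\]
With \eqref{bounds}, this shows that $w(T,y)-y\to m_1T$ as $y\to-\infty$. So each $z\in[z_T,m_1T)$ equals $w(T,y)-y$ for some $y\le\xi(T)$. By \eqref{lagrange}, the infimum $\cV_T(z)$ is attained by the corresponding optimal strategy and by no other, and
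\begin{equation}\label{dual}
\cV_T(z)=\max_{y\le\xi(T)}\{2v(T,y)-(y+z)^2\}.
\end{equation}
The gain $m_1T$ is attained only by $u\equiv u_1$. Its variance is $s_1^2T$, which agrees with (ii) for $k=\infty$. The expansion of $z_T$ follows from Theorem \ref{long}(ii).

\emph{Step 2: the value function.} Put $\tilde v(t,x)=2v(t,x-gt)$. On $[-L,L]$, Theorem \ref{long}(i) gives $|\tilde v_x|\le Ce^{-\lambda t}$. Since $\tilde v_{xx}>0$, equation \eqref{weq} gives
\[
\int_{-L}^L|\tilde v_t|\,dx\le C\int_{-L}^L(\tilde v_{xx}+|\tilde v_x|)\,dx\le Ce^{-\lambda t}.
\]
Hence there is a constant $\Sigma$ with $|\tilde v-\Sigma|\le Ce^{-\lambda t}$ on $[-L,L]$. As $|\xi(T)+gT|<L$, we have $\cV_T(z_T)\to\Sigma$.

Let $F_0(x)=x^2$ for $x<0$ and $F_0(x)=\Sigma$ for $x\ge0$, and put
\[
F(t,x)=EF_0(x+\omega s_1t+s_1W_t).
\]
From $|F_0(x)-\Sigma|\le Ce^{\kappa_1x}$ we get $|F-\Sigma|\le Ce^{\kappa_1x-\lambda t}$. So $|\tilde v-F|\le Ce^{-\lambda t}$ on $[-L,L]$.

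On $x<-L$, both $\tilde v$ and $F$ solve $F_t=a_1F_{xx}+\omega s_1F_x$, with the same initial value and quadratic growth. Let $\varrho$ be the first time at which $x+\omega s_1r+s_1W_r$ reaches $-L$. The Feynman-Kac formula gives
\[
|\tilde v-F|(T,x)\le C\,E\big[e^{-\lambda(T-\varrho)};\ \varrho\le T\big].
\]
With $n=(-L-x-\omega s_1r)/(s_1\sqrt r)$, the density of $\varrho$ at $r$ is
\begin{equation}\label{passage}
\frac{n+\omega\sqrt r}{r}\,\Phi'(n)\le Cr^{-1/2}\qquad(r\ge1/2),
\end{equation}
uniformly in $x$. Splitting the expectation at $\varrho=T/2$, we obtain
\begin{equation}\label{uniform}
\sup_{x\le L}|\tilde v-F|(T,x)\le CT^{-1/2}\qquad(T\ge1).
\end{equation}

\emph{Step 3: proof of (ii).} Let $k$ be finite, and substitute $y=-m_1T-s_1\sqrt T\,j$ in \eqref{dual}. By \eqref{uniform}, the expression to be maximized is, up to $O(T^{-1/2})$,
\[
M(j)=s_1^2T\,\Gamma(j)+\Sigma\,\bar\Phi(j),\qquad \Gamma(j)=E\big[((j-Z)^+)^2\big]-\big(j+E(Z-k)^+\big)^2 .
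\]
Direct computation gives
\[
\Gamma(k)=\Var(Z\wedge k),\qquad\Gamma'(k)=0,\qquad\Gamma''=-2\bar\Phi .
\]
At $j=k$ we have $y+z=-s_1\sqrt T\,E(k-Z)^+<0$, so $y<-z\le\xi(T)$. Thus $j=k$ is allowed in \eqref{dual}. It remains to show that $M(j)\le M(k)+CT^{-1/2}$ for all $j$.

This is clear for $j\ge k$. For $j<k$,
\[
M(j)-M(k)=\int_j^k\big[\Sigma\,\Phi'(n)-2s_1^2T(n-j)\bar\Phi(n)\big]dn .
\]
The range $n\le j+T^{-1/2}$ contributes at most $\Sigma T^{-1/2}$. On the rest, the integrand is at most
\[
\Sigma\,\Phi'(n)-2s_1^2\sqrt T\,\bar\Phi(n)\le\frac{\Sigma^2}{8s_1^2\sqrt T}\cdot\frac{\Phi'(n)^2}{\bar\Phi(n)},
\]
and $(\Phi')^2/\bar\Phi$ is integrable over $\R$. This proves (ii).

\emph{Step 4: the bounds in (iii).} Proposition \ref{free} gives $\Sigma\ge b^2/\theta^2$. For the second lower bound we compare with the bounded-drift problem of \citet{Benes}. Let
\[
d\zeta_t=m[\eta(T-t,\zeta_t)]\,dt+s_0\,dW_t,\qquad\zeta_0=\xi(T).
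\]
Since $v_{yy}>0$ and $s_0^2/2\le a[\eta]$, the process $v(T-t,\zeta_t)$ is a supermartingale. So $E\zeta_T^2\le\cV_T(z_T)$. The drift of $\zeta_t+\frac12(m_1+m_2)(T-t)$ has modulus at most $\frac12(m_1-m_2)$. By Tanaka's formula there is a Brownian motion $W'$ with
\[
|\zeta_T|\ge\max_{t\le T}\big\{s_0(W'_T-W'_t)-\tfrac12(m_1-m_2)(T-t)\big\}.
\]
As $T\to\infty$, the right side increases in law to an exponential variable with mean $s_0^2/(m_1-m_2)$. Its second moment is the claimed bound.

For the upper bound, use a Lipschitz feedback in the variable $Y_t+g(T-t)$, with values in $[u_2,u_1]$, equal to $u_1$ below $-\varepsilon$ and to $u_2$ above $\varepsilon$. This variable is then a time-homogeneous diffusion with a stationary law $\nu_\varepsilon$, and
\[
\cV_T(z_T)\le\int\tilde v(T,x)\,\nu_\varepsilon(dx)\le\int x^2\,\nu_\varepsilon(dx).
\]
As $\varepsilon\to0$, the density of $\nu_\varepsilon$ converges, with uniformly exponential tails, to a multiple of $s_i^{-2}e^{-2\omega|x|/s_i}$, where $i=1$ for $x<0$ and $i=2$ for $x>0$. This law has second moment $s_1s_2/(2\omega^2)$.
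\end{proof}

The formula in (ii) reflects the structure of terminal wealth. The investor holds the largest position until she catches up with the benchmark, and she then stays close to it. The next theorem makes this precise and measures the remaining shortfall risk. Let $\cW$ be the Wasserstein distance of order one.

\begin{theorem}[Terminal wealth under VaR constraints]\label{law}
Assume \eqref{H}. There is a random variable $\mathcal E$, with mean $0$ and variance $\Sigma$, for which the following statements hold.
\begin{enumerate}
\item[(i)] For some $C>0$ and all $y\ge0$,
\begin{align*}
C^{-1}e^{-2\omega y/s_1}&\le P(\mathcal E\le-y)\le Ce^{-2\omega y/s_1},\\
C^{-1}e^{-2\omega y/s_2}&\le P(\mathcal E\ge y)\le Ce^{-2\omega y/s_2}.
\end{align*}
\item[(ii)] Consider the efficient strategy with target $d\ge X_0+z_T$. Let $G$ be normal with mean $X_0+m_1T-d$ and variance $s_1^2T$, and independent of $\mathcal E$. As $T\to\infty$, uniformly in $d$,
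\[
\cW\big(X_T-d,\ G\,1_{\{G<0\}}+\mathcal E\,1_{\{G\ge0\}}\big)\to0 .
\]
\item[(iii)] For every $c\in(g,m_1)$, under the efficient strategy with expected gain $cT$, the variable $X_T-EX_T$ converges in law to $\mathcal E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the optimal feedback, put $\zeta_t=Y_t+g(T-t)$. Let $\nu_{T,x}$ be the law of $\zeta_T=Y_T$ when $\zeta_0=x$. For a Brownian motion $W'$,
\[
d\zeta_t=(m(u_t)-g)\,dt+s(u_t)\,dW'_t .
\]
By Theorem \ref{long}(i), the drift and volatility are $(\omega s_1,s_1)$ below $-L$ and $(-\omega s_2,s_2)$ above $L$.

Let $\zeta_0=0$. If $\zeta_t<-L-y$, then looking at the last visit to $-L$ shows that
\[
\max_{r\le t}\{-s_1(W'_t-W'_r)-\omega s_1(t-r)\}>y .
\]
The same argument applies above $L$. So for all $t\le T$ and $y\ge0$,
\begin{equation}\label{tails}
P(\zeta_t<-L-y)\le e^{-2\omega y/s_1},\qquad P(\zeta_t>L+y)\le e^{-2\omega y/s_2}.
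\end{equation}

\emph{Existence of $\mathcal E$.} Solutions driven by the same $(W,B)$ stay ordered, by pathwise uniqueness. Theorem \ref{finite}(ii) then gives
\[
\cW(\nu_{t,x},\nu_{t,0})\le|w(t,x-gt)-w(t,-gt)|=:\Delta_t(x).
\]
Here $\Delta_t(x)\le|x|$, and $\Delta_t\to0$ locally uniformly by Theorem \ref{long}. For $T>t$, the Markov property gives $\cW(\nu_{T,0},\nu_{t,0})\le E\Delta_t(\zeta_{T-t})$. By \eqref{tails}, this tends to $0$ as $t\to\infty$, uniformly in $T$. So $\nu_{t,x}$ converges in $\cW$, uniformly for $|x|\le L$, to the law of a variable $\mathcal E$. By \eqref{tails} the first two moments converge as well. Hence $E\mathcal E=\lim w(t,-gt)=0$ and $E\mathcal E^2=\lim\tilde v(t,0)=\Sigma$.

\emph{Proof of (i).} The upper bounds follow from \eqref{tails}. For the lower bounds, again let $\zeta_0=0$. There is $c_0>0$ with $P(\zeta_t\le-L-1)\ge c_0$ whenever $1\le t\le T$. Indeed, $\zeta_{t-1}$ lies in a fixed compact set with probability at least $1/2$. The drift is bounded and the volatility lies in $[b,s_1]$, so from that set $\zeta$ reaches $(-\infty,-L-2]$ within unit time with probability bounded below. After that it has constant coefficients, and it stays below $-L-1$ until time $t$ with probability bounded below.

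On $x<-L$, the function $\Pi(t,x)=P(\zeta_t\le x)$ solves the integrated forward equation $\Pi_t=a_1\Pi_{xx}-\omega s_1\Pi_x$ in distributions, and hence classically. For $x<-L-1$, the Feynman-Kac formula yields
\[
\Pi(T,x)\ge c_0\,P\Big(\max_{r\le T-1}(s_1W_r-\omega s_1r)\ge-L-1-x\Big).
\]
The right side tends to $c_0e^{2\omega(x+L+1)/s_1}$ as $T\to\infty$. This gives the lower bound for the left tail, and the right tail is treated in the same way.

\emph{Proof of (ii).} The starting point is $x=X_0-d+gT\le L$. Let $\nu'_{t,x}$ be the law of $G_t1_{\{G_t<0\}}+\mathcal E1_{\{G_t\ge0\}}$, where $G_t=x+\omega s_1t+s_1W'_t$. The function
\[
\epsilon(t)=\sup_{|x|\le L}\cW(\nu_{t,x},\nu'_{t,x})
\]
is bounded. It tends to $0$, because both laws tend to that of $\mathcal E$. If $x<-L$, the processes $\zeta$ and $G$ coincide until the time $\varrho$ at which they reach $-L$. By the strong Markov property,
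\[
\cW(\nu_{T,x},\nu'_{T,x})\le E[\epsilon(T-\varrho);\ \varrho\le T].
\]
By \eqref{passage}, $P(T-\ell\le\varrho\le T)\le C\ell T^{-1/2}$ for fixed $\ell$ and large $T$. So the right side tends to $0$ uniformly in $x$.

\emph{Proof of (iii).} Taking means in (ii) gives $EG^+=(m_1-c)T+o(1)$. Hence $EG\ge(m_1-c)T-O(\sqrt T)$, so that $P(G<0)\to0$ and $EG^-\to0$. By (ii), $X_T-d$ tends to $\mathcal E$ in $\cW$, and $EX_T-d\to0$.
\end{proof}

In the long-horizon law, the VaR limit thus replaces the cubic tail of Proposition \ref{free} by an exponential one. Since $s_1>s_2$, the loss tail is always the heavier of the two.

Two extensions need no new argument. First, suppose there are several stocks with an invertible volatility matrix and market price of risk $\vartheta\ne0$. The exposure is then a vector $u$, with drift $A+\vartheta\cdot u$ and variance $|u|^2+b^2$. Projecting $u$ on $\vartheta$ keeps the drift, does not raise the variance and preserves the constraint. As $v_{yy}>0$, the same $v$ solves the HJB equation, and all results hold with $\theta=|\vartheta|$. Second, a limit on the expected shortfall of the same normal gain only changes $N$, to $\Phi'(\Phi^{-1}(p))/(p\sqrt\tau)$. As long as \eqref{H} holds, it gives the same rate $g$.

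\section{Illustration of the Solutions}

We take the first parameter set of \citet{YeLi}: $\mu=0.05$, $\sigma=0.3$, $\alpha=0.01$, $\beta=0.14$, $\rho=0.2$, $\tau=1/260$ and $\overline{VaR}=0.02$. Without the limit, the minimum-variance strategy has growth rate $A=0.00533$ and limiting variance $b^2/\theta^2=0.677$. Table \ref{tab} gives the constrained values at two confidence levels.

\begin{table}[htb]
\centering
\caption{Long-horizon constants under the VaR constraint}\label{tab}
\begin{tabular}{lllllll}
\hline
$p$ & $m_2$ & $g$ & $m_1$ & bounds on $\Sigma$ & $2\omega/s_1$ & $1/\lambda$\\
\hline
0.01 & $0.00194$ & 0.00543 & 0.00894 & $[14.4,\,15.2]$ & 0.36 & 3100\\
0.05 & $-0.01786$ & 0.00543 & 0.02893 & $[0.67,\,1.36]$ & 1.21 & 140\\
\hline
\end{tabular}
\end{table}

Raising the confidence level from 95\% to 99\% leaves the lowest efficient growth rate $g$ unchanged and cuts the highest one, $m_1$, by more than two thirds. It also multiplies the limiting minimum variance by more than ten and makes the loss tail of $\mathcal E$ heavier. At 99\% the cash flow alone nearly exhausts the limit, so little room is left to correct its fluctuations. In this regime the bounds on $\Sigma$ are close, and their ratio tends to one as $u_1-u_2\to0$.

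The last column is the time scale of the convergence, in years. It is long for these parameters, so the asymptotic formulas should not be read as numerical approximations at a ten-year horizon. With $\mu=0.15$ and $p=0.05$ it falls to about $16$ years.

Finally, a loose limit does not restore the unconstrained rule at long horizons. As $\overline{VaR}\to\infty$, equation \eqref{profile} becomes $\bar u'=-\theta b^2/(\bar u^2+b^2)$, so that
\[
\bar u+\frac{\bar u^3}{3b^2}=-\theta x .
\]
The exposure then grows like the cube root of the distance to the benchmark, whereas in Proposition \ref{free} it grows linearly.

\end{document}
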